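\documentclass[11pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{bm}
\usepackage{bbold}
\usepackage{amsthm}
\usepackage{hyperref}

\title{Short proof of the complete solution of two-sided tropical vector inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\maketitle

\begin{abstract}
We consider the theorem of Krivulin that describes all regular solutions of the tropical inequality $\bm{A}\bm{x}\leq\bm{B}\bm{x}$ in $n$ unknowns through the sparse matrices that retain one entry in each row of $\bm{B}$. We give a short proof from the semifield axioms, which uses neither the Kleene star nor the known solution of the inequality $\bm{A}\bm{x}\leq\bm{x}$. The proof rests on one observation: a walk of length $n$, with $n-1$ loops inserted at a repeated vertex, splits into a closed walk of length $n$ and a walk of length $n-1$. We also deduce the description of the solutions by one generating matrix, and follow the argument on a numerical example.
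\end{abstract}

\section{Introduction}

Two-sided vector inequalities $\bm{A}\bm{x}\leq\bm{B}\bm{x}$ over an idempotent semifield define tropical polyhedral cones, and their solvability in $(\max,+)$-algebra is equivalent to a mean payoff game problem \cite{Akian2012}. The whole solution set can be found by treating the scalar inequalities in turn \cite{Butkovic1984}, or by dividing the set into simpler parts \cite{Truffet2010,Lorenzo2011,Sergeev2011}. In particular, Sergeev and Wagneur \cite{Sergeev2011} solve systems of two scalar inequalities by keeping one term on the right of each, which represents the solution set as a union of cones generated by Kleene stars.

For $m\times n$ matrices over a linearly ordered idempotent semifield, an explicit solution is due to Krivulin \cite[Theorem~6]{Krivulin2020}. Let $\bm{G}$ run over the matrices that retain one nonzero entry in each row of $\bm{B}$, and put $\bm{H}=\bm{G}^{-}(\bm{A}\oplus\bm{B})$. His theorem says that the regular solutions are the vectors $(\bm{I}\oplus\bm{H}^{n-1})\bm{u}$, where $\bm{u}$ is regular and $\tr\bm{H}^{n}\leq\mathbb{1}$.

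The proof in \cite{Krivulin2020} reduces the problem to the inequalities $\bm{H}\bm{x}\leq\bm{x}$ and then relies on three results. The first is Carr\'e's theorem \cite{Carre1971} that the series $\bm{H}^{\ast}=\bm{I}\oplus\bm{H}\oplus\bm{H}^{2}\oplus\cdots$ stabilizes if $\tr\bm{H}\oplus\cdots\oplus\tr\bm{H}^{n}\leq\mathbb{1}$. The second is the solution of $\bm{H}\bm{x}\leq\bm{x}$ in terms of $\bm{H}^{\ast}$, derived in \cite{Krivulin2015} through the block-triangular normal form (a shorter derivation in max algebra is found in \cite{Sergeev2009}). The third is the monotonicity of the powers of $\bm{H}$, which converts the star and the sum of traces to the required form. The later treatment of two-sided equations in \cite{Krivulin2024} also takes the first two results as given.

In this paper we replace all three results by the inequality
\begin{equation*}
\bm{H}\leq\bm{H}^{n}\leq(\tr\bm{H}^{n})\bm{H}^{n-1},
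\end{equation*}
which holds for every choice of $\bm{G}$ and is verified by regrouping the factors of one product. It relates the trace in the theorem directly to the generating matrix, and so the star and the sum of traces never have to be introduced. No outside result is used.

The choice of maximal terms and the reduction to $\bm{H}\bm{x}\leq\bm{x}$ are taken from \cite{Krivulin2020} (see also \cite{Sergeev2011}). Cutting a walk at a repeated vertex and lengthening a walk by loops are classical devices of path algebra (see, e.g., \cite{Yoeli1961,Carre1971,Butkovic2010}), and it is well known that a solution of $\bm{H}\bm{x}\leq\bm{x}$ can serve as its own vector of parameters \cite{Sergeev2009,Sergeev2011}. Our contribution is to combine the two devices into one step that yields exactly the exponents $n$ and $n-1$ of the theorem.

The rest of the text has five sections. Section~\ref{S-P} fixes the notation and proves the above inequality. Section~\ref{S-T} states the problem and describes the matrices $\bm{H}$. The theorem is proved in Section~\ref{S-C} and illustrated in Section~\ref{S-N}, and Section~\ref{S-E} concludes.

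\section{Preliminary definitions and results}
\label{S-P}

This section collects the notation, which agrees with \cite{Krivulin2020}, and the only lemma that we need.

\subsection{Idempotent semifield}

Let $(\mathbb{X},\oplus,\otimes,\mathbb{0},\mathbb{1})$ be a commutative semiring in which $x\oplus x=x$ for all $x$, and each $x\ne\mathbb{0}$ has a multiplicative inverse $x^{-1}$. We write $xy$ for $x\otimes y$, and $x\leq y$ for $x\oplus y=y$. Both operations preserve this order, and $\mathbb{0}$ is the least element. As in \cite{Krivulin2020}, the order is assumed to be linear, so that a finite sum equals its largest term. An empty sum is $\mathbb{0}$, and an empty product is $\mathbb{1}$.

The standard example is $\mathbb{R}_{\max,+}$, where $\mathbb{X}=\mathbb{R}\cup\{-\infty\}$, $\oplus=\max$, $\otimes=+$, $\mathbb{0}=-\infty$ and $\mathbb{1}=0$.

\subsection{Matrices and vectors}

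Matrices and column vectors over $\mathbb{X}$ are added and multiplied by the usual formulas, and compared entry by entry. A vector is \textit{regular}, written $\bm{x}>\bm{0}$, if none of its entries is $\mathbb{0}$. A matrix is \textit{row-regular} if each row has a nonzero entry, and \textit{strictly row-monomial} if each row has exactly one. The matrix $\bm{G}^{-}$ is obtained by transposing $\bm{G}$ and inverting its nonzero entries.

For a matrix $\bm{H}=(h_{ij})\in\mathbb{X}^{n\times n}$, we put $\tr\bm{H}=h_{11}\oplus\cdots\oplus h_{nn}$ and $\bm{H}^{0}=\bm{I}$, the identity matrix. A \textit{walk} of length $k\geq0$ from $i$ to $j$ is a sequence of indices $i=i_{0},i_{1},\ldots,i_{k}=j$, and its \textit{weight} is $h_{i_{0}i_{1}}\cdots h_{i_{k-1}i_{k}}$. By the definition of matrix multiplication, $(\bm{H}^{k})_{ij}$ is the sum of the weights of all such walks.

\subsection{Inequality for matrix powers}

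The next statement carries all the combinatorics of the proof.

\begin{lemma}
\label{L-powers}
Let $\bm{H}\in\mathbb{X}^{n\times n}$ have $h_{pp}\geq\mathbb{1}$ in every nonzero row $p$. Then,
\begin{equation*}
\bm{H}\leq\bm{H}^{n}\leq(\tr\bm{H}^{n})\bm{H}^{n-1}.
\end{equation*}
\end{lemma}
\begin{proof}
If $h_{ij}\ne\mathbb{0}$, then $h_{ij}\leq h_{ii}^{n-1}h_{ij}\leq(\bm{H}^{n})_{ij}$, which gives the left inequality.

Take a walk of length $n$ from $i$ to $j$ with weight $w\ne\mathbb{0}$. Among its $n+1$ indices, some index $p$ occurs twice. Write $w=\alpha\gamma\beta$, where $\gamma$ is the weight of the $k$ steps between the two occurrences, $1\leq k\leq n$, and $\alpha$ and $\beta$ are the weights of the parts before and after them. Since $\gamma\ne\mathbb{0}$, row $p$ is nonzero, and hence
\begin{equation}
w
\leq
wh_{pp}^{n-1}
=
(\gamma h_{pp}^{n-k})(\alpha h_{pp}^{k-1}\beta)
\leq
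(\tr\bm{H}^{n})(\bm{H}^{n-1})_{ij}.
\label{I-split}
\end{equation}
Indeed, the first bracket is the weight of a walk of length $n$ from $p$ to $p$, and the second is that of a walk of length $(n-k)+(k-1)=n-1$ from $i$ to $j$. Summing over the walks gives the right inequality.
\end{proof}

\section{Two-sided inequality}
\label{S-T}

Let $\bm{A}=(a_{ij})$ and $\bm{B}=(b_{ij})$ be $m\times n$ matrices over $\mathbb{X}$, with $\bm{B}$ row-regular. The problem is to describe the regular solutions $\bm{x}$ of
\begin{equation}
\bm{A}\bm{x}\leq\bm{B}\bm{x}.
\label{I-main}
\end{equation}

For each row $i$, choose a column $\sigma(i)$ with $b_{i\sigma(i)}\ne\mathbb{0}$. The strictly row-monomial matrix $\bm{G}\leq\bm{B}$ that retains the chosen entries and has $\mathbb{0}$ elsewhere is called a \textit{selection} from $\bm{B}$. The associated matrix $\bm{H}=\bm{G}^{-}(\bm{A}\oplus\bm{B})$ has the entries
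\begin{equation}
h_{pj}
=
\bigoplus_{i:\,\sigma(i)=p}b_{ip}^{-1}(a_{ij}\oplus b_{ij}).
\label{E-entries}
\end{equation}

Two facts can be read from this formula. First, if row $p$ of $\bm{H}$ is nonzero, then $p=\sigma(i)$ for some $i$, and $h_{pp}\geq b_{ip}^{-1}b_{ip}=\mathbb{1}$. Thus Lemma~\ref{L-powers} applies to $\bm{H}$. Second, for any vector $\bm{x}$,
\begin{equation}
\bm{H}\bm{x}\leq\bm{x}
\quad\Longleftrightarrow\quad
\bm{A}\bm{x}\oplus\bm{B}\bm{x}\leq\bm{G}\bm{x},
\label{E-equiv}
\end{equation}
because both sides say that $(a_{ij}\oplus b_{ij})x_{j}\leq b_{i\sigma(i)}x_{\sigma(i)}$ for all $i$ and $j$.

\section{Proof of complete solution}
\label{S-C}

We first obtain the solutions of \eqref{I-main} as a family of sets indexed by selections, and then merge the family into one parametric expression.

\subsection{Solution by sparse matrices}

The following is Theorem~6 of \cite{Krivulin2020}. It is assumed there, in addition, that $\bm{A}$ is row-regular and that the matrices have been refined by deleting certain redundant entries. Neither assumption is needed.

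\begin{theorem}
\label{T-main}
Let $\bm{A},\bm{B}\in\mathbb{X}^{m\times n}$, where $\bm{B}$ is row-regular, and let $\mathcal{G}$ be the set of selections $\bm{G}$ from $\bm{B}$ for which $\bm{H}=\bm{G}^{-}(\bm{A}\oplus\bm{B})$ has $\tr\bm{H}^{n}\leq\mathbb{1}$.

Then, $\bm{x}$ is a regular solution of \eqref{I-main} if and only if
\begin{equation}
\bm{x}=(\bm{I}\oplus\bm{H}^{n-1})\bm{u}
\qquad
\text{for some $\bm{G}\in\mathcal{G}$ and $\bm{u}>\bm{0}$}.
\label{E-solution}
\end{equation}
\end{theorem}
\begin{proof}
Let $\bm{x}$ be given by \eqref{E-solution}. It is regular since $\bm{x}\geq\bm{u}$. As $\tr\bm{H}^{n}\leq\mathbb{1}$, Lemma~\ref{L-powers} yields
\begin{equation*}
\bm{H}\bm{x}
=
(\bm{H}\oplus\bm{H}^{n})\bm{u}
\leq
\bm{H}^{n-1}\bm{u}
\leq
\bm{x},
\end{equation*}
and so $\bm{A}\bm{x}\leq\bm{G}\bm{x}\leq\bm{B}\bm{x}$ by \eqref{E-equiv}.

Conversely, let $\bm{x}$ be a regular solution. In each row $i$, take for $\sigma(i)$ an index $j$ that maximizes $b_{ij}x_{j}$. The maximum is nonzero, and thus we obtain a selection with $\bm{G}\bm{x}=\bm{B}\bm{x}=\bm{A}\bm{x}\oplus\bm{B}\bm{x}$. By \eqref{E-equiv} we have $\bm{H}\bm{x}\leq\bm{x}$, whence $\bm{H}^{n}\bm{x}\leq\bm{x}$ and $\bm{H}^{n-1}\bm{x}\leq\bm{x}$. The former gives $(\bm{H}^{n})_{pp}x_{p}\leq x_{p}$ for all $p$, and cancelling $x_{p}$ shows that $\bm{G}\in\mathcal{G}$. The latter gives \eqref{E-solution} with $\bm{u}=\bm{x}$.
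\end{proof}

Note that some argument about closed walks is to be expected in any self-contained proof. For $\bm{B}=\bm{I}$ we have $\bm{H}=\bm{I}\oplus\bm{A}$, and the theorem includes the classical fact that $\bm{A}\bm{x}\leq\bm{x}$ has a regular solution whenever $\tr\bm{A}^{k}\leq\mathbb{1}$ for $k=1,\ldots,n$. In the approach through the Kleene star, this argument lies inside Carr\'e's theorem, and the other two results listed in the introduction are needed after it. Here it takes the form of the single line \eqref{I-split}, whose outcome needs no further conversion.

\subsection{Representation by one generating matrix}

For completeness, we also deduce Corollary~7 of \cite{Krivulin2020}. By the span of a set of vectors we mean the set of their linear combinations over $\mathbb{X}$. If $\mathcal{G}$ is empty, then \eqref{I-main} has no regular solution, and we leave this case aside.

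\begin{corollary}
Let $\mathcal{G}$ be nonempty, and let $\bm{S}$ be any matrix whose columns have the same span as the columns of all the matrices $\bm{I}\oplus\bm{H}^{n-1}$, $\bm{G}\in\mathcal{G}$, taken together.

Then, the regular solutions of \eqref{I-main} are exactly the vectors $\bm{S}\bm{v}$ with $\bm{v}>\bm{0}$.
\end{corollary}
\begin{proof}
The first part of the above proof shows that $(\bm{I}\oplus\bm{H}^{n-1})\bm{u}$ satisfies \eqref{I-main} for any $\bm{u}$, regular or not. Sums of solutions are solutions, and hence so is every vector $\bm{S}\bm{v}$. Since the span contains a regular vector, $\bm{S}$ is row-regular, and $\bm{S}\bm{v}$ is regular whenever $\bm{v}$ is.

Conversely, a regular solution $\bm{x}$ equals $\bm{S}\bm{w}$ for some $\bm{w}$ by Theorem~\ref{T-main}. Take any regular vector $\bm{z}$ of the same size as $\bm{w}$, and let $\varepsilon$ be the least of the nonzero scalars $x_{i}(\bm{S}\bm{z})_{i}^{-1}$. The vector $\bm{v}=\bm{w}\oplus\varepsilon\bm{z}$ is regular, and $\bm{S}\bm{v}=\bm{x}\oplus\varepsilon\bm{S}\bm{z}=\bm{x}$.
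\end{proof}

\section{Numerical example}
\label{S-N}

We use the data of \cite[Example~1]{Krivulin2020} to show how Lemma~\ref{L-powers} works for an accepted and for a rejected selection.

\begin{example}
In $\mathbb{R}_{\max,+}$, let
\begin{equation*}
\bm{A}
=
\begin{pmatrix}
\mathbb{0} & 2 & 3\\
\mathbb{0} & \mathbb{0} & 3\\
3 & \mathbb{0} & \mathbb{0}
\end{pmatrix},
\qquad
\bm{B}
=
\begin{pmatrix}
2 & \mathbb{0} & \mathbb{0}\\
1 & 0 & \mathbb{0}\\
\mathbb{0} & 3 & 1
\end{pmatrix}.
\end{equation*}

There are four selections. The two with $\sigma(2)=2$ have $\tr\bm{H}^{3}\geq h_{11}h_{12}h_{21}=1>0=\mathbb{1}$, and do not belong to $\mathcal{G}$. For $\sigma=(1,1,2)$ and $\sigma=(1,1,3)$, formula \eqref{E-entries} gives, respectively,
\begin{equation*}
\bm{H}_{1}
=
\begin{pmatrix}
0 & 0 & 2\\
0 & 0 & -2\\
\mathbb{0} & \mathbb{0} & \mathbb{0}
\end{pmatrix},
\qquad
\bm{H}_{2}
=
\begin{pmatrix}
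0 & 0 & 2\\
\mathbb{0} & \mathbb{0} & \mathbb{0}\\
2 & 2 & 0
\end{pmatrix}.
\end{equation*}

The entry $(\bm{H}_{2}^{3})_{13}=6$ is the weight of the walk $1,3,1,3$. With two loops added at index $1$, this walk splits as in \eqref{I-split} into the closed walk $1,3,1,1$ of weight $4=\tr\bm{H}_{2}^{3}$ and the walk $1,1,3$ of weight $2=(\bm{H}_{2}^{2})_{13}$. The upper bound of the lemma is therefore attained at this entry. Since the trace exceeds $\mathbb{1}$, the selection is rejected.

For the remaining selection we find $\tr\bm{H}_{1}^{3}=0=\mathbb{1}$ and $\bm{H}_{1}\leq\bm{H}_{1}^{3}=\bm{H}_{1}^{2}$, in agreement with the lemma. The regular solutions are
\begin{equation*}
\bm{x}
=
(\bm{I}\oplus\bm{H}_{1}^{2})\bm{u}
=
\begin{pmatrix}
0 & 0 & 2\\
0 & 0 & 2\\
\mathbb{0} & \mathbb{0} & 0
\end{pmatrix}
\bm{u},
\qquad
\bm{u}>\bm{0},
\end{equation*}
that is, the real vectors with $x_{1}=x_{2}\geq x_{3}+2$, as found in \cite{Krivulin2020}.
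\end{example}

\section{Conclusion}
\label{S-E}

We have proved Krivulin's description of the regular solutions of $\bm{A}\bm{x}\leq\bm{B}\bm{x}$ directly from the definitions, over any linearly ordered idempotent semifield and with the original trace condition and generating matrices. Apart from the choice of a largest term in each row, the argument consists of one inequality between matrix powers, which also explains the exponents in the statement.

The proof does not change the number of selections, which can reach $n^{m}$. The enumeration of the accepted selections is a separate problem, for which a backtracking procedure is available in \cite{Krivulin2020}.

\begin{thebibliography}{99}

\bibitem{Akian2012}
M.~Akian, S.~Gaubert, and A.~Guterman.
Tropical polyhedra are equivalent to mean payoff games.
\emph{Int. J. Algebra Comput.}, 22(1):1250001, 2012.

\bibitem{Butkovic2010}
P.~Butkovi\v{c}.
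\emph{Max-linear Systems}.
Springer, London, 2010.

\bibitem{Butkovic1984}
P.~Butkovi\v{c} and G.~Heged\"{u}s.
An elimination method for finding all solutions of the system of linear equations over an extremal algebra.
\emph{Ekonom.-Mat. Obzor}, 20(2):203--215, 1984.

\bibitem{Carre1971}
B.~A. Carr\'e.
An algebra for network routing problems.
\emph{J. Inst. Math. Appl.}, 7:273--294, 1971.

\bibitem{Krivulin2015}
N.~Krivulin.
A multidimensional tropical optimization problem with a non-linear objective function and linear constraints.
\emph{Optimization}, 64(5):1107--1129, 2015. arXiv:1303.0542.

\bibitem{Krivulin2020}
N.~Krivulin.
Complete solution of tropical vector inequalities using matrix sparsification.
\emph{Appl. Math.}, 65(6):755--775, 2020. arXiv:2001.07806 (statement numbers refer to the arXiv version).

\bibitem{Krivulin2024}
N.~Krivulin.
Using matrix sparsification to solve tropical linear vector equations.
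In \emph{Relational and Algebraic Methods in Computer Science}, LNCS 14787, pages 193--206. Springer, 2024. arXiv:2210.00384.

\bibitem{Lorenzo2011}
E.~Lorenzo and M.~J. de~la Puente.
An algorithm to describe the solution set of any tropical linear system $A\odot x=B\odot x$.
\emph{Linear Algebra Appl.}, 435(4):884--901, 2011.

\bibitem{Sergeev2009}
S.~Sergeev, H.~Schneider, and P.~Butkovi\v{c}.
On visualization scaling, subeigenvectors and Kleene stars in max algebra.
\emph{Linear Algebra Appl.}, 431:2395--2406, 2009. arXiv:0808.1992.

\bibitem{Sergeev2011}
S.~Sergeev and E.~Wagneur.
Basic solutions of systems with two max-linear inequalities.
\emph{Linear Algebra Appl.}, 435:1758--1768, 2011. arXiv:1002.0758.

\bibitem{Truffet2010}
L.~Truffet.
A decomposition formula of idempotent polyhedral cones based on idempotent superharmonic spaces.
\emph{Beitr. Algebra Geom.}, 51(2):313--336, 2010.

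\bibitem{Yoeli1961}
M.~Yoeli.
A note on a generalization of Boolean matrix theory.
\emph{Amer. Math. Monthly}, 68:552--557, 1961.

\end{thebibliography}

\end{document}
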